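# Positive dependence of the trace and the cumulative eigenvalue ratios of a Wishart matrix with arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian data with spherical covariance, the ratio of the largest sample eigenvalue to the trace is independent of the trace. We show that for every other covariance this independence is replaced by a correlation inequality. For a real or complex central Wishart matrix of any size and any covariance $\Sigma\neq0$, the trace and the cumulative proportions of explained variance are associated random variables. In particular, any two Schur-convex functions of the normalized spectrum are nonnegatively correlated. The ordered eigenvalues are also associated for every $\Sigma$. Together, the two results give finite sample bounds in terms of the effective rank $r=\operatorname{Tr}\Sigma/\|\Sigma\|$. With $n$ degrees of freedom, division by the trace changes smooth averages of the centered logarithm of the largest eigenvalue by $O(1/(nr))$, with a definite sign for convex test functions. If the matrix is nonsingular, the covariance of Lipschitz functions of the logarithms of its two extreme eigenvalues is also $O(1/(nr))$. We further prove the inequality for Schur-convex functions in all fixed trace $\beta$-ensembles with log-concave weights.

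Keywords: Ratio of eigenvalues to trace; Wishart matrices; Association; Majorization; Extreme eigenvalues.

Subject classification: 60E15, 60B20, 62H10, 62H25

## 1. Introduction

Consider $n$ independent centered Gaussian vectors $y_1,\dots,y_n$ in $\mathbb F^p$, where $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$, circularly symmetric). Their common covariance $\Sigma\ne0$ is arbitrary, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\geq 0$. Write $\ell_1\ge\dots\ge\ell_p$ for the eigenvalues of $\mathbf S_n=\frac1n\sum_i y_iy_i^H$, and put

$$T=\frac1p\operatorname{Tr}\mathbf S_n,\qquad U=\frac{\ell_1}{T},\qquad R_k=\frac{\ell_1+\dots+\ell_k}{\ell_1+\dots+\ell_p}. \tag{1.1}$$

Thus $R_k$ is the proportion of variance explained by $k$ principal components, and $U=pR_1$. Our subject is the joint law of $T$ and $R=(R_1,\dots,R_{p-1})$.

The nondecreasing functions of $R$ are the Schur-convex functions of the normalized spectrum [20]. They include $U$, the condition number, John's sphericity statistic, and the ratio of the arithmetic to the geometric mean of the eigenvalues. Up to sign, they also include the Rényi entropies of positive order of the density matrix $\mathbf S_n/\operatorname{Tr}\mathbf S_n$. See [15] for the role of this order in the study of random quantum states.

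When $\Sigma$ is a multiple of the identity, $R$ and $T$ are independent, so the law of $\log\ell_1$ is the convolution of those of $\log U$ and $\log T$. Nadler [21] used this independence, under regularity assumptions, to show that the Tracy-Widom approximation for $U$ needs a second derivative correction. Its coefficient is proportional to $2/(\beta np)$, the relative variance of $T$. Much finer expansions for $\ell_1$ in the spherical case are now available [5]. For general $\Sigma$, however, the convolution identity is lost.

The known exact results on dependence are also tied to the spherical case. Dykstra and Hewett [7] proved that $\ell_1,\dots,\ell_p$ are then associated; see also [18], and [24] for a recent application. The reason is that their density satisfies the FKG lattice condition. Asymptotic independence of the extreme eigenvalues was proved for the Gaussian and Laguerre unitary ensembles in [1, 2, 4], and [4] identifies the first correction in the Gaussian case. Hachem, Hardy and Najim [11] obtained asymptotic independence for complex Wishart matrices with general $\Sigma$, under regularity conditions on the spectral edges.

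There are two obstacles to a direct use of the lattice condition. For general $\Sigma$, the eigenvalue density contains an integral over the orthogonal or unitary group. Moreover, even for $\Sigma=\mathbf I$, the density of $R$ violates the condition once $p,n\ge4$, because the maximum of two concave sequences need not be concave.

There is nevertheless a simple reason to expect positive dependence. A large trace is most easily produced by extra energy in the leading population directions, and this also makes the spectrum more uneven. Our main result confirms this for all $n$, $p$ and $\Sigma$:

$$\operatorname{Cov}\big(F(T,R),\,G(T,R)\big)\ge0\qquad\text{for all bounded nondecreasing }F,G. \tag{1.2}$$

We also extend the association of $\ell_1,\dots,\ell_p$ to every $\Sigma$.

These two inequalities act in opposite directions on the two ends of the spectrum. They therefore bound the size of the dependence as well as its sign. Let $\psi'$ be the trigamma function, and define

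$$r=\frac{\operatorname{Tr}\Sigma}{\lambda_1},\qquad \delta=\psi'\Big(\frac{\beta nr}{2}\Big)\le\frac{2}{\beta nr}+\Big(\frac{2}{\beta nr}\Big)^2. \tag{1.3}$$

We show that for $p\le n$ and nonsingular $\Sigma$,

$$-\delta\le\operatorname{Cov}\Big(\log\frac{\ell_1}{T},\log\frac{\ell_p}{T}\Big)\le0\le\operatorname{Cov}(\log\ell_1,\log\ell_p)\le\delta. \tag{1.4}$$

To leading order, $\delta$ is the coefficient found in [21], with the dimension replaced by the effective rank. Association turns (1.4) into a quantitative independence statement for real and complex data, with no condition on the spectral edges.

Section 2 proves these results. Section 3 treats other ensembles, and Section 4 gives exact examples.

## 2. Dependence between the eigenvalue ratios and the trace

A random vector is *associated* if any two bounded, measurable, coordinatewise nondecreasing functions of it have nonnegative covariance. We use the following facts from [9].

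- A single random variable is associated, and so is a union of independent associated families.
- Nondecreasing functions of an associated vector are associated.
- It suffices to test bounded continuous functions. Hence association passes to weak limits.

Bounded continuous nondecreasing functions also suffice to test stochastic ordering [16]. The covariance inequality extends to square integrable functions by truncation.

For decreasingly ordered vectors with equal sums, $x\prec x'$ means that every partial sum $x_1+\dots+x_k$ is at most the corresponding sum for $x'$. A function is Schur-convex if it is nondecreasing for $\prec$. Any such function of the normalized spectrum extends to a nondecreasing function of $R\in[0,1]^{p-1}$, by composition with the least concave majorant of $(0,R_1,\dots,R_{p-1},1)$.

For $Y\in\mathbb F^{k\times n}$, let $\ell(Y)$ be the ordered eigenvalues of $YY^H$, padded with zeros when needed. Let $\|Y\|$ be the Frobenius norm. The map $\ell$ sends the unit sphere of $\mathbb F^{k\times n}$ onto

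$$\mathcal S_k=\Big\{x_1\ge x_2\ge\dots\ge0:\ \sum_i x_i=1,\ \ x_i=0\text{ for }i>\min(k,n)\Big\}.$$

Note that $\mathcal S_k\subset\mathcal S_{k+1}$. The heat semigroup on this sphere, generated by one quarter of the spherical Laplacian, commutes with left and right multiplication by orthogonal or unitary matrices. It therefore induces a Markov semigroup $P^k_\tau$ on $\mathcal S_k$.

We need the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $k\ge1$ and $\tau\ge0$. Let $f,g$ be continuous and Schur-convex on $\mathcal S_k$.*

*(a) $P^k_\tau f$ is continuous and Schur-convex.*

*(b) $P^k_\tau(fg)\ge (P^k_\tau f)(P^k_\tau g)$.*

*(c) If $f$ is continuous and Schur-convex on $\mathcal S_{k+1}$, then $P^{k+1}_\tau f\le P^k_\tau f$ on $\mathcal S_k$.*

*(d) Let $Y$ be a random matrix in $\mathbb F^{k\times n}$, and let $B$ be an independent standard Brownian motion in $\mathbb F^{k\times n}=\mathbb R^{\beta kn}$. If $\ell(Y)$ is associated, then so is $\ell(Y+B(s))$ for each $s\ge0$.*

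The main theorem also allows a signal along a leading eigenvector of $\Sigma$. For $\Sigma=\sigma^2\mathbf I$, this covers one source in white noise, with any direction and any signal distribution.

**Theorem 2.1.** *Let $n,p\ge1$, $\beta\in\{1,2\}$ and $\Sigma\ne0$. Let $v$ be a unit eigenvector of $\Sigma$ for $\lambda_1$. Let $\xi\in\mathbb F^n$ be any random vector, possibly zero, independent of the $y_i$. Form $\mathbf S_n$ from the observations $y_i+\xi_iv$. Then:*

*(i) The eigenvalues $\ell_1,\dots,\ell_p$ are associated.*

*(ii) For every $t>0$, the vector $R$ is associated conditionally on $T=t$. Its conditional law is stochastically nondecreasing in $t$.*

*(iii) The vector $(T,R_1,\dots,R_{p-1})$ is associated.*

The data matrix has a positive continuous density on the space of matrices with columns in the range of $\Sigma$. The conditional laws in (ii) are obtained by restricting this density to spheres. They depend continuously on $t$ in total variation.

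The idea of the proof is to encode $\Sigma$ in the times at which the rows of a Brownian matrix are switched on. Between two switching times the motion is isotropic, so no group integral appears. The normalized spectrum starts at the most uneven point and flattens under a spherical diffusion. The clock of this diffusion runs slowly when the trace is large.

*Proof.* There are four steps.

*Step 1: a Brownian representation.* We may assume that $\Sigma$ is diagonal and that $v$ is the first coordinate vector. Rows with $\lambda_i=0$ only add zero eigenvalues, so we delete them. The case of one remaining row is trivial. Thus let $p\ge2$ and $\lambda_p>0$.

Put $\lambda_{p+1}=0$ and $s_k=\lambda_1-\lambda_k$. Let $Y(0)$ have first row $\sqrt\beta\,\xi^{\mathsf T}$ and all other rows zero. From time $s_k$ on, let row $k$ perform a standard Brownian motion in $\mathbb F^n$, independently of everything else.

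At time $\lambda_1$, row $k$ has moved for a time $\lambda_k$. Hence $Y(\lambda_1)/\sqrt\beta$ has the law of the data matrix. On $[s_k,s_{k+1}]$, the process $Y$ is a standard Brownian motion in $\mathbb F^{k\times n}$. Since $\ell(Y(0))$ has only one random coordinate, it is associated. Applying Lemma 1(d) on each interval proves (i).

*Step 2: polar coordinates.* For (ii) we may assume $\lambda_1>\lambda_2$. Indeed, for fixed $t$ the conditional law depends continuously on $\lambda_1$ in total variation. Then $Y(s_2)$ has rank one almost surely, and its normalized spectrum is $e=(1,0,\dots,0)$.

Let $\rho(s)=\|Y(s)\|$ for $s_2\le s\le\lambda_1$, so that $T=\rho(\lambda_1)^2/(\beta np)$. We use the skew product decomposition [14, §7.15]. It states that a Brownian motion in $\mathbb R^d$, $d\ge2$, started away from zero, has the form $\rho(s)\Theta(\int_0^s\rho^{-2})$. Here $\rho$ is a Bessel process of dimension $d$, and $\Theta$ is an independent spherical Brownian motion.

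Apply this on each $[s_k,s_{k+1}]$, $k\ge2$, and set

$$\tau_k=2\int_{s_k}^{s_{k+1}}\frac{ds}{\rho(s)^2}. \tag{2.1}$$

The future of $\rho$ depends on the past only through its current value. Conditioning on the whole path $\rho$ therefore leaves the spherical transition kernels unchanged. If $x$ is the normalized spectrum of $Y(\lambda_1)$, then for continuous $f$,

$$\mathbb E[f(x)\mid\rho]=\Phi_f(\tau),\qquad \Phi_f(\tau)=\big(P^2_{\tau_2}P^3_{\tau_3}\cdots P^p_{\tau_p}f\big)(e). \tag{2.2}$$

Each function is restricted to the smaller simplex before the next operator is applied. The function $\Phi_f$ is bounded and continuous.

*Step 3: dependence on the clocks.* Let $f,g$ be continuous and Schur-convex. Repeated use of Lemma 1(a) and (b) gives

$$\Phi_{fg}\ge\Phi_f\Phi_g. \tag{2.3}$$

We claim that $\Phi_f$ is nonincreasing in each $\tau_k$. Fix $\tau$, let $\nu_1$ be the point mass at $e$, and let $\nu_k=\nu_{k-1}P^k_{\tau_k}$. We show by induction that

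$$\nu_{k-1}(P^k_h u)\le\nu_{k-1}(u) \tag{2.4}$$

for every $h\ge0$ and every continuous Schur-convex $u$ on $\mathcal S_k$. For $k=2$ this holds because $e$ is the largest element for $\prec$. Suppose it holds for $k$, and let $u$ be defined on $\mathcal S_{k+1}$. Then

$$\nu_k(P^{k+1}_hu)\le\nu_k(P^k_hu)=\nu_{k-1}(P^k_hP^k_{\tau_k}u)\le\nu_{k-1}(P^k_{\tau_k}u)=\nu_k(u).$$

The first inequality is Lemma 1(c). The second is the induction hypothesis together with Lemma 1(a). This proves (2.4). Taking $u=P^k_{\tau_k}\cdots P^p_{\tau_p}f$ in (2.4) proves the claim.

*Step 4: averaging over the radius.* Take a partition $s_2=t_0<\dots<t_N=\lambda_1$ that contains $s_2,\dots,s_{p+1}$. The transition density $q_j(z,z')$ from $\rho(t_j)^2$ to $\rho(t_{j+1})^2$ is a scaled noncentral chi-square density. It is the composition of a Poisson kernel and a gamma kernel, and hence is totally positive of order two [17].

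Let $\pi_j$ be the law of $\rho(t_j)^2$. Given $\rho(t_{j+1})^2=z'$ and all later values, the law of $\rho(t_j)^2$ is proportional to $q_j(z,z')\pi_j(dz)$. By total positivity, it increases stochastically with $z'$.

Now generate the chain backwards by quantile transforms. Every $\rho(t_j)$ becomes a nondecreasing function of $T$ and of independent uniform variables that are independent of $T$. Let $\tau^N$ denote the Riemann sums for (2.1). By Step 3, $\Phi_f(\tau^N)$ and $\Phi_g(\tau^N)$ are nondecreasing functions of the same variables. So their conditional covariance given $T$ is nonnegative, and their conditional means are nondecreasing in $T$.

Let the mesh tend to zero. By bounded convergence, both properties hold for $\Phi_f(\tau)$ and $\Phi_g(\tau)$ outside a null set of values of $T$. Equations (2.2) and (2.3) now give

$$\mathbb E[f(x)g(x)\mid T=t]\ge\mathbb E[f(x)\mid T=t]\;\mathbb E[g(x)\mid T=t],$$

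and they show that $\mathbb E[f(x)\mid T=t]$ is nondecreasing. Continuity in $t$ removes the null set. This proves (ii).

Finally, let $F,G$ be bounded and nondecreasing in $(T,R)$. By (ii), their conditional covariance given $T$ is nonnegative, and their conditional means are nondecreasing functions of $T$. The law of total covariance gives (iii). □

We next turn to quantitative bounds. Call $M(\ell)$ a *mean* if it is continuous, nondecreasing in each ordered eigenvalue, homogeneous of degree one, and equal to $1$ at $(1,\dots,1)$. Call it an *upper mean* if it is Schur-convex, and a *lower mean* if it is Schur-concave.

The average of the $k$ largest eigenvalues is an upper mean. The average of the $k$ smallest, the geometric mean and the harmonic mean are lower means. For a Lipschitz function $f$ of several variables, let $L(f)$ be the sum of its Lipschitz constants in the separate variables.

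**Theorem 2.2.** *Let $\xi=0$, and let $\delta$ be given by (1.3).*

*(i) Let $M$ be an upper mean, and let $\varphi\in C^2(\mathbb R)$ have a bounded second derivative. For all $n$, $p$ and $\Sigma\neq0$,*

$$\Big|\mathbb E\varphi(\log M)-\mathbb E\varphi\Big(\log\frac MT+\mathbb E\log T\Big)\Big|\le\delta\,\|\varphi''\|_\infty. \tag{2.5}$$

*If $\varphi$ is also convex and $T'$ is an independent copy of $T$, then*

$$\mathbb E\varphi(\log M)\ge\mathbb E\varphi\Big(\log\frac MT+\log T'\Big). \tag{2.6}$$

*(ii) Suppose that $p\le n$ and that $\Sigma$ is nonsingular. For an upper mean $M$ and a lower mean $M'$,*

$$-\delta\le\operatorname{Cov}\Big(\log\frac MT,\log\frac{M'}T\Big)\le0\le\operatorname{Cov}(\log M,\log M')\le\delta. \tag{2.7}$$

*For upper means $M_1,\dots,M_j$, lower means $M'_1,\dots,M'_k$ and Lipschitz functions $f,g$,*

$$\big|\operatorname{Cov}\big(f(\log M_1,\dots,\log M_j),\,g(\log M'_1,\dots,\log M'_k)\big)\big|\le\delta\,L(f)L(g). \tag{2.8}$$

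*The same bound holds when every mean is divided by $T$.*

In the spherical case, (2.6) is an equality, namely the identity behind [21]. For general $\Sigma$, quadratic $\varphi$ gives

$$\operatorname{Var}(\log T)\le\operatorname{Var}(\log\ell_1)-\operatorname{Var}(\log U)\le2\delta.$$

So division by the trace always reduces the fluctuations of the logarithm, and by at least the amount that independence would predict.

To interpret (2.8), suppose that $nr\to\infty$. Suppose also that $a_p(\log\ell_1-c_p)$ and $b_p(\log\ell_p-d_p)$ each converge in law, with $a_pb_p=o(nr)$. Then they converge jointly to independent limits.

When $n$ and $r$ are of order $p$, the covariance of Lipschitz functions of the two rescaled variables is $O(a_pb_p/p^2)$. This is $O(p^{-2/3})$ at two Tracy-Widom scales. It is $O(p^{-4/3})$ when the upper edge has the Tracy-Widom scale and the lower edge is hard. The bound applies equally to spiked and critical covariances.

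*Proof.* An upper mean lies between $T$ and $pT$. Under the assumptions of (ii), a lower mean lies between $\ell_p\ge\det\mathbf S_n/(pT)^{p-1}$ and $T$. Hence all the logarithms below are square integrable.

We first show that every upper mean satisfies

$$\operatorname{Cov}(\log M,\log T)\le\delta. \tag{2.9}$$

For $u>0$, put $z=2u\lambda_1/(\beta np)$, and let $\mathbb E_u$ denote expectation after tilting by $e^{-uT}$. The tilt replaces $\lambda_i$ by $\lambda_i/(1+z\lambda_i/\lambda_1)$. This multiplies each row of the data matrix by a factor of at least $(1+z)^{-1/2}$. It therefore multiplies each eigenvalue by at least $(1+z)^{-1}$, so

$$\mathbb E\log M-\mathbb E_u\log M\le\log(1+z).$$

With $\kappa=\beta nr/2$, concavity of the logarithm gives

$$\mathbb Ee^{-uT}=\prod_i(1+z\lambda_i/\lambda_1)^{-\beta n/2}\le(1+z)^{-\kappa}.$$

Now use $\log T=\int_0^\infty(e^{-u}-e^{-uT})\,du/u$. The integrand has constant sign in $u$, so Fubini's theorem applies:

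$$\operatorname{Cov}(\log M,\log T)=\int_0^\infty\mathbb Ee^{-uT}\,\big(\mathbb E\log M-\mathbb E_u\log M\big)\frac{du}u\le\int_0^\infty\frac{\log(1+z)}{z(1+z)^{\kappa}}\,dz.$$

The substitution $1+z=e^s$ turns the last integral into $\int_0^\infty se^{-\kappa s}(1-e^{-s})^{-1}ds=\psi'(\kappa)$. This proves (2.9).

Write $X=\log(M/T)$ and $Z=\log T$. By Theorem 2.1(iii),

$$H(a,b)=\Pr[X>a,Z>b]-\Pr[X>a]\Pr[Z>b]\ge0.$$

Let $(X',Z')$ be an independent copy of $(X,Z)$. We have

$$\begin{aligned}&\varphi(X+Z)-\varphi(X+Z')-\varphi(X'+Z)+\varphi(X'+Z')\\&\qquad=\iint\varphi''(a+b)\,(\mathbf 1_{X>a}-\mathbf 1_{X'>a})(\mathbf 1_{Z>b}-\mathbf 1_{Z'>b})\,da\,db.\end{aligned}$$

Taking expectations gives a form of Hoeffding's identity [19]:

$$\mathbb E\varphi(X+Z)-\mathbb E\varphi(X+Z')=\iint\varphi''(a+b)H(a,b)\,da\,db,\qquad\iint H=\operatorname{Cov}(X,Z). \tag{2.10}$$

This proves (2.6). By Taylor's formula, replacing $Z'$ by $\mathbb EZ$ costs at most $\frac12\|\varphi''\|_\infty\operatorname{Var}Z$. Since (2.9) says that $\operatorname{Cov}(X,Z)+\operatorname{Var}Z\le\delta$, we obtain (2.5).

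For (ii), let $W=\log(M'/T)$. Theorem 2.1(iii) gives $\operatorname{Cov}(X,W)\le0$ and $\operatorname{Cov}(Z,W)\le0$. Theorem 2.1(i) gives

$$0\le\operatorname{Cov}(\log M,\log M')=\operatorname{Cov}(\log M,Z)+\operatorname{Cov}(X,W)+\operatorname{Cov}(Z,W).$$

Together with (2.9), these inequalities prove (2.7).

For (2.8) we use Newman's argument [22]. Let $F=\sum_i a_i\log M_i$ and $G=\sum_i b_i\log M'_i$, where $a_i$ and $b_i$ are the coordinatewise Lipschitz constants of $f$ and $g$. The four functions $F\pm f$ and $G\pm g$ are nondecreasing in the eigenvalues. Hence

$$0\le\operatorname{Cov}(F+f,G\mp g)+\operatorname{Cov}(F-f,G\pm g)=2\operatorname{Cov}(F,G)\mp2\operatorname{Cov}(f,g).$$

By (2.7), $\operatorname{Cov}(F,G)\le\delta L(f)L(g)$. For the ratios, apply the same argument to the associated variables $\log(M_i/T)$ and $-\log(M'_i/T)$. □

**Remarks:** i) Let $\xi=0$ and $n\ge2$. Then $\operatorname{Cov}(U,T)>0$ unless all nonzero eigenvalues of $\Sigma$ are equal. To see this, let $q$ be the rank of $\Sigma$, and let $m<q$ be the multiplicity of $\lambda_1$. Given $T=t$, the direction of the data matrix tends to the uniform law on the sphere of $\mathbb F^{q\times n}$ as $t\to0$. It tends to the uniform law on the sphere of $\mathbb F^{m\times n}$ as $t\to\infty$. Under the uniform law in $\mathbb F^{k\times n}$, the white Wishart density shows that $\Pr[R_1>1-\epsilon]$ is of order $\epsilon^{\beta(k-1)(n-1)/2}$. The two limits thus differ, and $U$ and $T$ are dependent. Associated variables that are dependent have positive covariance, by Hoeffding's identity.

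ii) Suppose several detectors raise an alarm when Schur-convex statistics $f_j$ of the normalized spectrum exceed thresholds $c_j$. In the model of Theorem 2.1,

$$\Pr[f_j\le c_j\text{ for all }j]\ge\prod_j\Pr[f_j\le c_j].$$

Individual false alarm rates $\alpha_j$ therefore give an overall rate of at most $1-\prod_j(1-\alpha_j)$, at every sample size.

iii) Some restriction on the mean is necessary. Take $p=n=2$, $\Sigma=\mathbf I$, and a data matrix with mean $\mathbf I$. Given $T=t$, its direction tends to $\mathbf I/\sqrt2$ as $t\to\infty$, so $R_1$ tends to its minimal value $1/2$. Parts (ii) and (iii) of Theorem 2.1 both fail.

iv) The Gaussian assumption cannot simply be dropped. Take $p=n=2$ and independent entries uniform on $\{\pm1,\pm\epsilon\}$, with $\epsilon$ small. The trace determines the number of entries of modulus one. With one such entry, $R_1$ is close to $1$. With four, its conditional mean is $3/4$. So the monotonicity in Theorem 2.1(ii) fails.

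## 3. Other ensembles with fixed trace

The inequality for Schur-convex functions holds well beyond the Wishart weight. Fix $\beta\ge0$ and upper semicontinuous functions $w_i:\mathbb R\to[0,\infty)$. Let $\mu_t$ be the probability measure with density proportional to

$$\prod_{i=1}^pw_i(x_i)\prod_{i<j}(x_i-x_j)^\beta\qquad\text{on }\Big\{x_1>\dots>x_p,\ \sum_i x_i=t\Big\}, \tag{3.1}$$

whenever the total mass is positive and finite. This covers every convex potential, with or without hard walls. Since the weights may depend on $i$, each eigenvalue may also be confined to its own interval.

The next lemma extends Efron's theorem [8] to interacting variables. It is proved in Appendix B.

**Lemma 2.** *If all $w_i$ are log-concave, then $\mu_t$ is stochastically nondecreasing in $t$ for the coordinatewise order.*

**Theorem 3.1.** *If all $w_i$ are log-concave, then the partial sums $x_1+\dots+x_k$, $1\le k<p$, are associated under $\mu_t$.*

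*Conversely, fix $\beta\ge0$ and a positive function $w\in C^2(\mathbb R)$. Suppose the conclusion holds for $p=3$ and all admissible $t$ whenever the $w_i$ are restrictions of $w$ to compact intervals. Then $w$ is log-concave.*

The case $\beta=0$ with equal weights goes back to the work of Cohen and Sackrowitz [6] on tests of homogeneity, as does the idea of conditioning on an extreme order statistic. The additional point here is that the repulsion from the largest eigenvalue acts on the others as a monotone change of density.

*Proof.* We use induction on $p$. The case $p\le2$ is trivial.

Let $F$ be a bounded nondecreasing function of the partial sums. Write the $k$-th sum as $t-x_{k+1}-\dots-x_p$, and regard $F$ as a function of $(x_2,\dots,x_p)$. It is coordinatewise nonincreasing, and it is Schur-convex when $x_2+\dots+x_p$ is fixed.

Let $\nu_{y,s}$ be the measure (3.1) for $(x_2,\dots,x_p)$ with sum $s$ and log-concave weights $w_j(x)(y-x)^\beta\mathbf 1_{x\le y}$. Its support is bounded, so its normalizing constant is finite. The conditional law given $x_1=y$ is $\nu_{y,t-y}$, and its partial sums are associated by induction. By the law of total covariance, it remains to show that $\nu_{y,t-y}(F)$ is nondecreasing in $y$.

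Take two admissible values $y<y'$. The measure $\nu_{y',t-y}$ is well defined. Relative to it, $\nu_{y,t-y}$ has density proportional to

$$\prod_{j\ge2}\Big(\frac{y-x_j}{y'-x_j}\Big)^\beta\mathbf 1_{x_j\le y}.$$

Each factor is the same bounded log-concave function of $x_j$, so the product is Schur-concave. The induction hypothesis, followed by Lemma 2, gives

$$\nu_{y,t-y}(F)\le\nu_{y',t-y}(F)\le\nu_{y',t-y'}(F).$$

For the converse, suppose that $(\log w)''(c)>0$. Take $t=3c$, and confine $x_1,x_2,x_3$ to $[c+L,c+L+\eta]$, $[c-\eta,c+\eta]$ and $[c-L-\eta,c-L]$, respectively. Then $(x_1,-x_3)$ ranges over a rectangle. The mixed second derivative of its log density is $-(\log w)''(x_2)+O(L^{-2})$, which is negative for large $L$ and small $\eta$. So the conditional mean of $-x_3$ strictly decreases with $x_1$. The partial sums $x_1$ and $t-x_3$ are then negatively correlated. □

## 4. Exact examples

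Take real data with $\Sigma=\mathbf I$ and $n=p+1$. The eigenvalue density is proportional to $e^{-n\sum_i\ell_i/2}\prod_{i<j}(\ell_i-\ell_j)$. Hence $\ell_p=\epsilon E$, where $\epsilon=2/(np)$ and $E$ is a standard exponential variable independent of $D=\ell_1-\ell_p$. With $E'$ an independent copy of $E$,

$$\operatorname{Cov}(\log\ell_1,\log\ell_p)=\frac12\,\mathbb E\Big[\log\frac{D+\epsilon E}{D+\epsilon E'}\,\log\frac E{E'}\Big].$$

The integrand is nonnegative, and $D\to4$ in probability as $p\to\infty$. Since $\operatorname{Cov}(E,\log E)=1$ and $\delta\sim\epsilon$, Fatou's lemma gives

$$\liminf_{p\to\infty}\ \delta^{-1}\operatorname{Cov}(\log\ell_1,\log\ell_p)\ge\frac14.$$

The upper bound in (1.4) therefore cannot be improved by more than a factor of four.

For $p=3$ and $n=4$ the joint law is elementary. Let $V=\ell_3/T$, and write $V=1-z$ and $U=1+sz$. The density of $(z,s)$ is proportional to

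$$z^4(2s-1)(2-s)(1+s),\qquad 0<z<1,\quad\tfrac12<s<2.$$

Direct integration gives Table 1. It shows the change of sign caused by division by the trace, and the product bound of Remark ii).

| Quantity | Exact value |
|---|---|
| $\operatorname{Cov}(\ell_1,\ell_3)$ | $1/36$ |
| $\operatorname{Cov}(U,V)$ | $-13/504$ |
| $\Pr[U\le3/2,\ V\ge1/2]$ | $17/1296$ |
| $\Pr[U\le3/2]\,\Pr[V\ge1/2]$ | $1/1024$ |

Table 1: Real data, $\Sigma=\mathbf I$, $p=3$, $n=4$.

## Appendix A. Proof of Lemma 1

We work with symmetric polynomials, on which all the semigroups involved are finite dimensional. Put $m=\min(k,n)$ and $a=\beta(|n-k|+1)/2$.

*The generators.* Let $f$ be a symmetric polynomial in $m$ variables. Then $F(Y)=f(\ell(Y))$ is a polynomial on $\mathbb R^{\beta kn}$. In terms of the singular values $\varsigma_i$, Lebesgue measure has Jacobian proportional to $J=\prod_i\varsigma_i^{2a-1}\prod_{i<j}|\varsigma_i^2-\varsigma_j^2|^\beta$ [10, Ch. 3]. The Laplacian acts on functions of the singular values as $J^{-1}\sum_i\partial_{\varsigma_i}J\partial_{\varsigma_i}$. With $x_i=\varsigma_i^2$, this gives $\frac14\Delta F=(Af)(\ell(Y))$, where

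$$A=\sum_ix_i\partial_i^2+a\sum_i\partial_i+\beta \mathcal D,\qquad \mathcal D=\sum_ib_i(x)\partial_i,\qquad b_i(x)=\sum_{j\ne i}\frac{x_i}{x_i-x_j}. \tag{A.1}$$

Both $A$ and $\mathcal D$ preserve symmetric polynomials and lower the degree.

If $f$ is homogeneous of degree $d$, then $F$ is homogeneous of degree $2d$. Polar coordinates show that the generator of $P^k_\tau$ is

$$\mathcal L_kf=Af-d\Big(d-1+\frac{\beta kn}2\Big)f\qquad\text{on }\mathcal S_k. \tag{A.2}$$

*A monotone flow.* Let $\phi_h$ be the flow of $\dot x=b(x)$ on the convex set $x_1>\dots>x_m>0$. Along it,

$$\sum_i\dot x_i=\binom m2,\qquad\frac d{dh}\sum_{i<j}\log(x_i-x_j)=\sum_ix_i\Big(\sum_{j\ne i}\frac1{x_i-x_j}\Big)^2\ge0.$$

On bounded time intervals, the coordinates are thus bounded above and the gaps are bounded below. Then $\dot x_i/x_i$ is bounded, so the coordinates stay positive. The flow therefore exists for all $h\ge0$.

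For $j\ne i$ we have $\partial_jb_i=x_i/(x_i-x_j)^2\ge0$. The linearized equation has nonnegative off-diagonal coefficients, so the Jacobian matrix of $\phi_h$ has nonnegative entries. Hence $\phi_h$ preserves the coordinatewise order.

Next use the coordinates $S_l=x_1+\dots+x_l$. They satisfy

$$\dot S_l=\binom l2+\sum_{i\le l<j}\frac{x_i}{x_i-x_j}.$$

For $q<m$ we have $\partial/\partial S_q=\partial_q-\partial_{q+1}$. If $q\ne l$, the indices $q$ and $q+1$ lie on the same side of the cut at $l$. The function $u/(u-v)$ is convex in each variable separately for $u>v>0$. Therefore $\partial\dot S_l/\partial S_q\ge0$. Two solutions with equal total sums keep equal total sums, so $\phi_h$ also preserves $\prec$. Related majorization results for maps of real-rooted polynomials appear in [3].

For a symmetric polynomial $f$ of degree $d$, differentiation in $h$ gives

$$f\circ\phi_h=\sum_{j=0}^d\frac{h^j}{j!}\mathcal D^jf. \tag{A.3}$$

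Taking the elementary symmetric polynomials for $f$ shows that $\phi_h$ extends continuously to $x_1\ge\dots\ge x_m\ge0$. By continuity, the extension preserves both orders.

*An approximating Markov kernel.* Given $x$ and $h>0$, draw independent Poisson variables $K_i$ with means $x_i/(2h)$. Sort the numbers $2hK_i+ah$, and apply $\phi_{\beta h}$. Call the resulting kernel $Q_h$.

By (A.3) and the Poisson moment formulas, $Q_h$ preserves the space of symmetric polynomials of degree at most $d$. On that space,

$$Q_h=I+hA+O(h^2). \tag{A.4}$$

The kernel $Q_h$ also preserves Schur-convexity. We have checked this for the flow. For Poisson and multinomial sampling it is a result of Rinott [23]. Indeed, it suffices to spread two means while keeping their sum fixed. Given $K_i+K_j$ and the other counts, this increases $|K_i-K_j|$ in the likelihood ratio order.

*Proof of (d).* Generate the Poisson variables by quantile transforms. After $N$ steps with $h=2s/N$, the chain started at $\ell(Y)$ is a nondecreasing function of $\ell(Y)$ and of independent uniform variables. It is therefore associated.

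By (A.4), $Q_{2s/N}^Nf\to e^{2sA}f$ for every symmetric polynomial $f$. For a fixed value of $Y$, the limit at $\ell(Y)$ is $\mathbb Ef(\ell(Y+B(s)))$. So all moments of the randomly permuted chain converge to those of the randomly permuted eigenvalues. The latter law has an exponential moment and is determined by its moments. The chain thus converges weakly for each fixed $Y$, and hence also for random $Y$. This proves (d).

*Proof of (a).* Let $\mathcal V_d$ be the space of restrictions to $\mathcal S_k$ of symmetric polynomials of degree at most $d$. Each $f\in\mathcal V_d$ has a unique symmetric polynomial extension $\hat f$ that is homogeneous of degree $d$. If $f$ is Schur-convex, so is $\hat f$ on the positive orthant.

Define $\hat Q_hf$ and $\hat Af$ as the restrictions of $Q_h\hat f$ and $A\hat f$ to $\mathcal S_k$. Then $\hat Q_h=I+h\hat A+O(h^2)$ preserves the closed cone of Schur-convex elements of $\mathcal V_d$. So does $e^{\tau\hat A}=\lim_N\hat Q_{\tau/N}^N$. By (A.2), $P^k_\tau$ is a positive multiple of $e^{\tau\hat A}$ on $\mathcal V_d$. This proves (a) for polynomials.

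A continuous Schur-convex $f$, extended symmetrically, is the uniform limit of its Bernstein polynomials $\mathbb Ef(K/d)$. Here $K$ is multinomial with parameters $d$ and $x$. These polynomials are Schur-convex by [23]. Hence (a) follows in general, and it suffices to prove (b) and (c) for polynomials.

*Proof of (b).* We use the semigroup interpolation of Harris [12] and Herbst and Pitt [13]. For homogeneous symmetric polynomials, (A.2) and Euler's identity give, on $\mathcal S_k$,

$$\mathcal L_k(fg)-f\mathcal L_kg-g\mathcal L_kf=2\sum_{i<j}x_ix_j(\partial_if-\partial_jf)(\partial_ig-\partial_jg).$$

For Schur-convex $f$ we have $\partial_1f\ge\dots\ge\partial_mf$ on $\mathcal S_k$, and likewise for $g$. The right side is then nonnegative. By (a), the function

$$s\mapsto P^k_s\big[(P^k_{\tau-s}f)(P^k_{\tau-s}g)\big]$$

has a nonnegative derivative on $[0,\tau]$. Comparing its endpoint values proves (b).

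*Proof of (c).* Let $f$ be a homogeneous symmetric polynomial that is Schur-convex on $\mathcal S_{k+1}$, and let $x\in\mathcal S_k$. Put $f_i=\partial_if(x)$. If $k<n$, also put $f_i=f_{k+1}$ for $k+1<i\le n$. In both cases $k<n$ and $k\ge n$, equations (A.1) and (A.2) give

$$\mathcal L_{k+1}f(x)-\mathcal L_kf(x)=\frac\beta2\Big(\sum_{i=1}^nf_i-n\sum_{i=1}^nx_if_i\Big).$$

Both $x_i$ and $f_i$ are nonincreasing in $i$, and $\sum_i x_i=1$. By Chebyshev's sum inequality, the right side is at most zero. Using (a) again, we get

$$\frac d{ds}P^k_sP^{k+1}_{\tau-s}f=P^k_s(\mathcal L_k-\mathcal L_{k+1})P^{k+1}_{\tau-s}f\ge0\qquad\text{on }\mathcal S_k.$$

Integration over $[0,\tau]$ proves (c). □

## Appendix B. Proof of Lemma 2

Up to a null set, the density (3.1) is proportional to $e^{-\mathcal H}$, where

$$\mathcal H(x)=\sum_iV_i(x_i)+\sum_{i<j}W(x_i-x_j).$$

The functions $V_i$ and $W$ are convex and lower semicontinuous, and $W=+\infty$ on the negative axis.

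First replace these functions by finite convex functions with Lipschitz derivatives, with the $V_i$ strongly convex. Let $\Pi$ be the orthogonal projection onto the vectors with zero sum, and consider

$$dx=\Pi\big(-\nabla \mathcal H(x)\,ds+\sqrt2\,dB\big).$$

This diffusion stays on its initial hyperplane. By strong convexity, it converges in law to the measure proportional to $e^{-\mathcal H}$ there.

Run two solutions with the same $B$, from the constant vectors with sums $t<t'$. The interaction terms cancel in $\sum_i\partial_i\mathcal H$. The difference $z$ of the two solutions therefore satisfies

$$\dot z_i=-c_iz_i+\sum_{j\ne i}c_{ij}(z_j-z_i)+\frac1p\sum_jc_jz_j.$$

The coefficients $c_i$ and $c_{ij}$ are difference quotients of $V_i'$ and $W'$, so they are bounded and nonnegative. Since $z(0)\ge0$ and all off-diagonal coefficients are nonnegative, $z(s)\ge0$ for all $s$. Letting $s\to\infty$ proves the stochastic ordering in this case.

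In general, replace $V_i$ and $W$ by their Moreau envelopes, and add $\epsilon x^2$ to each $V_i$. The envelopes are convex, have Lipschitz derivatives, and increase pointwise to the original functions. For fixed $\epsilon>0$, dominated convergence gives convergence of the normalized measures on both hyperplanes. Then let $\epsilon\downarrow0$, using monotone convergence. The stochastic ordering passes to both limits. □
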